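# A DICHOTOMY FOR THE RATE OF CONVERGENCE OF ELEMENTWISE LEAST-CHANGE SECANT UPDATE METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study least-change secant methods whose Jacobian approximation is assembled from elements that are projected separately, in fixed Euclidean norms, onto scalar secant equations. The class contains the sparse and partitioned Broyden methods, the Generalized Secant-Finite Difference method for a sparsity pattern, and the Generalized Hart-Soul method. We prove a dichotomy, decided by an algebraic condition on pairs of elements. In one case the method, started with a good matrix, solves every nonsingular linear system of the given structure in a bounded number of steps. In the other case it has runs of R-order one on almost every such system, and on some fixed system its worst-case error after $k$ steps is $(\Theta(\delta)/\sqrt k)^k$, where $\delta$ is a small bound on the initial matrix error. Under the usual local hypotheses, Schubert's method has R-order greater than one on all problems with a given pattern if and only if the irreducible diagonal blocks of the pattern are full. The Secant-Finite Difference method has R-order greater than one if at most one row is left undetermined, while two such rows can produce the slowest possible rate.

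## 1. INTRODUCTION

A quasi-Newton method for the system $F(x)=0$, $F:\mathbb R^n\to\mathbb R^n$, computes
$$x_{k+1}=x_k-B_k^{-1}F(x_k).$$
In a least-change secant update method, $B_{k+1}$ results from the smallest correction that agrees with the latest function values and with the known structure of the Jacobian. Broyden's method [2] uses no structure. Schubert's method [22, 3] preserves a sparsity pattern, the partitioned Broyden method [24] preserves a decomposition into element functions, and the Hart-Soul method [11] preserves the form of a discretized differential operator. The Secant-Finite Difference (SFD) method of Dennis and Li [7] spends additional evaluations to determine part of the matrix by differences.

Local superlinear convergence of such methods is well understood [4, 8, 18]. General theories were given by Dennis and Walker [9] and by Martínez [16]. In [17], Martínez derived the main results of the first theory from the second, and applied the second to a Generalized SFD (GSFD) method and a Generalized Hart-Soul method. These theories reach the same conclusion for every structure, so they do not tell whether using a structure makes convergence faster or slower. The issue appears explicitly in [17, §5], where Martínez asks at what point GSFD deteriorates as the number $\nu$ of undetermined rows grows.

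Two kinds of quantitative results are known. Gay [10] proved that Broyden's method solves a linear system in $2n$ steps, and deduced $2n$-step quadratic convergence for Lipschitz Jacobians; see also O'Leary [19] and Mannel [15]. The errors of that method therefore decay doubly exponentially. More recently, bounds of the form
$$|x_k-x_*|\le (C/\sqrt k)^k\,|x_0-x_*| \tag{1.1}$$
were obtained for BFGS and DFP by Rodomanov and Nesterov [21] and by Jin and Mokhtari [12], and for Broyden's methods by Lin, Ye, and Zhang [13]. By Gay's theorem, (1.1) is far from sharp for Broyden's method in a fixed dimension. On the negative side, Liu, Li, and Wen [14] constructed a smooth nonquadratic function on which BFGS with exact line searches has Q-order one, a statement about consecutive errors that does not concern the R-order. We know of no earlier determination of the structures for which finite termination survives, or for which (1.1) is attained.

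Here we settle both questions for the *elementwise* methods, which include all the structured methods named in the first paragraph. We define when two elements *conflict*, a condition on two $2\times2$ matrices. If no two elements conflict, the method terminates on every linear problem when the initial matrix is good enough. If two elements conflict, the following occur from arbitrarily good starting data.

- On almost every linear problem, some run has errors $\exp(-\Theta(k^2))$, and hence R-order one.
- On an open set of linear problems, some run has quotients of consecutive errors of exact order $1/k$.
- On some fixed linear problem, (1.1) is attained for every $k$, up to the value of $C$, by starting data that depend on $k$.

For Schubert's method, a single zero in an irreducible diagonal block of the pattern creates a conflict. For example, preserving the tridiagonal pattern of the one-dimensional discrete Laplacian, $n\ge3$, replaces finite termination by R-order one. For GSFD we answer the worst-case form of Martínez's question: the R-order exceeds one if $\nu\le1$, and the deterioration can be complete at $\nu=2$.

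In §2 we define the methods and recall their local theory. In §3 we prove termination in the absence of conflicts, and in §4 we prove the lower bounds. In §5 we treat the Schubert and GSFD methods, and in §6 the Hart-Soul method.

*Notation.* The Euclidean norm and its subordinate matrix norm are denoted by $|\cdot|$, and $\mathbf 1_i$ is the $i$th coordinate vector. We write $a\asymp b$ if $a/b$ lies between two positive constants. R-orders are understood as in [20, Chapter 9].

## 2. ELEMENTWISE METHODS AND THEIR LOCAL CONVERGENCE

A *structure* consists of a matrix $M\in\mathbb R^{n\times n}$ and a finite set $\mathcal I$ of *elements*. Each element $\alpha$ has a vector $v_\alpha\in\mathbb R^n$ and a matrix $U_\alpha\in\mathbb R^{d_\alpha\times n}$. Let $X=\prod_\alpha\mathbb R^{d_\alpha}$, with Euclidean norm $\|\cdot\|$, and define
$$\varphi(E)=M+\sum_{\alpha\in\mathcal I}v_\alpha(E^\alpha)^TU_\alpha,\qquad E\in X.$$
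Let $\mathcal A$ be the set of nonsingular matrices in $\varphi(X)$, which we suppose nonempty. A property is *generic* if it holds outside the zero set of a nonzero polynomial on $\varphi(X)$.

A *problem* consists of $F\in C^1(\Omega)$, with $\Omega$ open and convex and $J=F'$, and of scalar secant data $y_\alpha(x,z)$. We place the solution at the origin and require the following, for some $p>0$ and $L\ge0$.

**Assumption 1.** $F(0)=0$, $A:=J(0)=\varphi(E_*)\in\mathcal A$, and $|J(x)-A|\le L|x|^p$ on $\Omega$.

**Assumption 2.** For all $x,z\in\Omega$ and $\alpha\in\mathcal I$,
$$|y_\alpha(x,z)-(E_*^\alpha)^TU_\alpha(z-x)|\le L\max\{|x|,|z|\}^p\,|U_\alpha(z-x)|.$$

The case $L=0$, $\Omega=\mathbb R^n$ is the *linear problem* with matrix $A$.

The *elementwise method* is
$$B_k=\varphi(E_k),\qquad s_k=-B_k^{-1}F(x_k),\qquad x_{k+1}=x_k+s_k,$$
$$E_{k+1}^\alpha=E_k^\alpha+\frac{y_\alpha(x_k,x_{k+1})-(E_k^\alpha)^TU_\alpha s_k}{|U_\alpha s_k|^2}\,U_\alpha s_k,$$
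with $E_{k+1}^\alpha=E_k^\alpha$ if $U_\alpha s_k=0$. For instance, if $F(x)=Mx+\sum v_\alpha f_\alpha(U_\alpha x)$ and $y_\alpha(x,z)=f_\alpha(U_\alpha z)-f_\alpha(U_\alpha x)$, this is the partitioned Broyden method. The other examples are described in §§5 and 6.

We shall use the notation
$$e_k=E_k-E_*,\qquad z_\alpha=A^{-1}v_\alpha,\qquad r_k^\alpha=(e_k^\alpha)^TU_\alpha s_k,\qquad q_k=|x_{k+1}|/|x_k|,$$
with $q_k=0$ if $x_k=0$. Let $\hat s_k^\alpha=U_\alpha s_k/|U_\alpha s_k|$, or $0$ if $U_\alpha s_k=0$. Whenever $|x_{k+1}|\le|x_k|$, the assumptions give
$$x_{k+1}=-\sum_\alpha r_k^\alpha z_\alpha+O(|x_k|^{1+p}),\tag{2.1}$$
$$e_{k+1}^\alpha=e_k^\alpha-\big((e_k^\alpha)^T\hat s_k^\alpha\big)\hat s_k^\alpha+O(|x_k|^p)\,\hat s_k^\alpha.\tag{2.2}$$
For a linear problem these identities always hold, without the $O$-terms.

Call $\delta>0$ *admissible* if $\varphi(E_*+e)$ is nonsingular for all $\|e\|\le\delta$. For a linear problem $\|e_k\|$ is nonincreasing, so the method is well defined from every $x_0$ if $\|e_0\|\le\delta$. Moreover, scaling $x_0$ scales all the iterates.

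The next theorem is the form that the known bound (1.1) takes here. Its proof follows the arguments of [4, 12, 13].

**Theorem 2.1.** *For every problem there is a constant $C$ such that, if $|x_0|$ and $\|e_0\|$ are small enough, the method is well defined and, for all $k\ge1$, $q_{k-1}\le1/2$ and*
$$\|e_k\|\le\|e_0\|+C|x_0|^p,\qquad |x_k|\le\left(\frac{C(\|e_0\|+|x_0|^p)}{\sqrt k}\right)^k|x_0|.$$

*Proof.* The point $E_{k+1}$ is the orthogonal projection of $E_k$ onto $V(x_k,x_{k+1})$, where
$$V(x,z)=\{E\in X:\ (E^\alpha)^TU_\alpha(z-x)=y_\alpha(x,z)\text{ for all }\alpha\}.$$
By Assumption 2, the distance from $E_*$ to $V(x,z)$ is $O(\max\{|x|,|z|\}^p)$. Under this condition and Assumption 1, [17, Theorem 2.1] states that the method is locally well defined with $q_k\le1/2$.

Put $\theta_k^2=\sum_\alpha((e_k^\alpha)^T\hat s_k^\alpha)^2$. By (2.2),
$$\|e_{k+1}\|^2=\|e_k\|^2-\theta_k^2+O(|x_k|^{2p}).$$
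Summation gives the bound on $\|e_k\|$, and also $\sum\theta_k^2\le\|e_0\|^2+O(|x_0|^{2p})$. By (2.1), $q_k=O(\theta_k+|x_k|^p)$. Hence $\sum q_k^2\le C^2(\|e_0\|+|x_0|^p)^2$, and the inequality of the arithmetic and geometric means finishes the proof. $\square$

We measure the worst case after $k$ steps by
$$\Phi_k(\delta)=\lim_{\varepsilon\to0}\ \sup\{|x_k|/|x_0|:\ 0<|x_0|\le\varepsilon,\ \|e_0\|\le\delta\}.$$
Theorem 2.1 gives $\Phi_k(\delta)\le(C\delta/\sqrt k)^k$ for small $\delta$.

**Definition 2.2.** Two elements $\alpha,\beta$ *conflict at* $A\in\mathcal A$ if the $2\times2$ matrices
$$G_\gamma=(z_\alpha,z_\beta)^TU_\gamma^TU_\gamma(z_\alpha,z_\beta),\qquad\gamma=\alpha,\beta,$$
are positive definite and are not multiples of each other. They *conflict* if they conflict at some $A\in\mathcal A$.

This condition says that the rational function
$$\det G_\alpha\,\det G_\beta\,\big(\operatorname{tr}G_\alpha^2\,\operatorname{tr}G_\beta^2-(\operatorname{tr}G_\alpha G_\beta)^2\big)$$
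does not vanish at $A$. So a pair that conflicts does so generically.

## 3. FINITE TERMINATION IN THE ABSENCE OF CONFLICTS

We use the following result.

**Gay's theorem** [10]. *Let $A$ be a nonsingular $n\times n$ matrix. Suppose that $s_k=x_{k+1}-x_k=-B_k^{-1}Ax_k$ and that, as long as $x_k\ne0$,*
$$B_{k+1}=B_k+(As_k-B_ks_k)w_k^T,\qquad w_k^Ts_k=1,$$
*with all the $B_k$ nonsingular. Then $x_k=0$ for some $k\le2n$.*

The next lemma shows that a structure without conflicts always has a part that is either one-dimensional or subject to Gay's theorem. Write $Z=\operatorname{span}\{z_\beta:\beta\in\mathcal I\}$; this space depends on $A$.

**Lemma 3.1.** *Suppose that $\mathcal I\neq\emptyset$ and that no two elements conflict. Then one of the following holds.*

(a) *There is an element $\alpha$ such that $\dim U_\alpha Z\le1$ for every $A\in\mathcal A$.*

(b) *There is a nonempty set $K\subset\mathcal I$ such that, for every $A\in\mathcal A$, we have $U_\alpha z_\beta=0$ for $\alpha\in K$, $\beta\notin K$, and the forms $|U_\alpha w|^2$, $\alpha\in K$, are nonnegative multiples of a single quadratic form on $Z$.*

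*Proof.* Suppose that (a) fails. The vectors $h_{\alpha\beta}=U_\alpha z_\beta$ are rational functions of $A$. Write $\alpha\to\beta$ if $h_{\alpha\alpha}$ and $h_{\alpha\beta}$ are linearly independent for some $A$, and $\alpha\leftrightarrow\beta$ if also $\beta\to\alpha$. We work in the open dense set $\mathcal G\subset\mathcal A$ on which all these pairs are independent and every $h_{\alpha\beta}\not\equiv0$ is nonzero.

Given $\gamma\in\mathcal I$ and a small $c\in\mathbb R^{d_\gamma}$, the matrix
$$A'=A-v_\gamma c^TU_\gamma/(1+c^Th_{\gamma\gamma})$$
belongs to $\mathcal G$ and has inverse $(I+z_\gamma c^TU_\gamma)A^{-1}$. We call the passage to $A'$ a *variation of* $\gamma$. Its effect is
$$z_\beta'=z_\beta+(c^Th_{\gamma\beta})z_\gamma,\qquad h'_{\alpha\beta}=h_{\alpha\beta}+(c^Th_{\gamma\beta})h_{\alpha\gamma}.\tag{3.1}$$

*Step 1: choice of $K$.* The sets $K_\alpha=\{\beta:h_{\alpha\beta}\not\equiv0\}$ are nonempty, since (a) fails. By (3.1), $\gamma\in K_\alpha$ implies $K_\gamma\subset K_\alpha$. Let $K$ be minimal among these sets. Then $K_\alpha=K$ for every $\alpha\in K$, which gives the first assertion of (b).

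Every $\alpha\in K$ has an arrow to some element, necessarily in $K$. Otherwise $U_\alpha Z=\mathbb Rh_{\alpha\alpha}$ on $\mathcal G$, and (a) would follow by continuity. From now on all elements are taken in $K$.

*Step 2: if $\alpha\to\beta\to\gamma$ and $\beta\not\to\alpha$, then $\alpha\to\gamma$.* Choose a small $c$ with $c^Th_{\beta\beta}=0$ and $c^Th_{\beta\gamma}\ne0$. Since $\beta\not\to\alpha$, also $c^Th_{\beta\alpha}=0$. The corresponding variation of $\beta$ leaves $h_{\alpha\alpha}$ unchanged and adds a nonzero multiple of $h_{\alpha\beta}$ to $h_{\alpha\gamma}$. So $h_{\alpha\gamma}$ cannot be a multiple of $h_{\alpha\alpha}$ both before and after the variation.

*Step 3: twins.* Call $\alpha,\beta$ *twins* if, for every $A\in\mathcal G$, the forms $|U_\alpha w|^2$ and $|U_\beta w|^2$ are positive multiples of each other on $Z$. This is an equivalence relation. We claim that $\alpha\leftrightarrow\beta$ implies that $\alpha,\beta$ are twins.

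Both forms are positive definite on the plane $W=\operatorname{span}\{z_\alpha,z_\beta\}$. As there is no conflict, $|U_\alpha w|^2=\theta|U_\beta w|^2$ on $W$, with $\theta=\theta(A)>0$. A variation replaces $W$ by $W'=(I+z_\gamma c^TU_\gamma)W$. Some nonzero $w\in W$ satisfies $c^TU_\gamma w=0$, and so belongs to $W'$ as well. Therefore variations do not change $\theta$.

Now vary all the elements $\gamma\in K$ in succession, with parameters $c_\gamma$. The space $Z_K=\operatorname{span}\{z_\gamma:\gamma\in K\}$ is unchanged. The final vector $z'_\alpha\in Z_K$ is a smooth function of the parameters, and its derivative at zero is
$$(c_\gamma)\mapsto\sum_{\gamma\in K}(c_\gamma^Th_{\gamma\alpha})z_\gamma.$$
This map is onto $Z_K$, because all the $h_{\gamma\alpha}$ are nonzero. Hence $|U_\alpha w|^2-\theta|U_\beta w|^2$ vanishes on an open subset of $Z_K$, and so on all of $Z_K$. It vanishes on $Z$ because $U_\alpha$ and $U_\beta$ annihilate the remaining $z$'s. This proves the claim.

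*Step 4: all elements of $K$ are twins.* Let $\alpha\leftrightarrow\beta$. We record two facts about an arbitrary $\gamma\in K$.

(i) *$\alpha\to\gamma$ or $\beta\to\gamma$.* Indeed, $U_\alpha$ and $U_\beta$ have the same kernel in $Z$. If both arrows were absent, the nonzero vector $h_{\alpha\gamma}$ would be a multiple of each of the independent vectors $h_{\alpha\alpha}$ and $h_{\alpha\beta}$.

(ii) *If $\gamma\to\alpha$, then $\gamma\leftrightarrow\alpha$ or $\gamma\leftrightarrow\beta$.* Indeed, if $\alpha\not\to\gamma$, then Step 2 gives $\gamma\to\beta$ and (i) gives $\beta\to\gamma$.

Let $K_0$ consist of the elements of $K$ that belong to no double arrow. By (ii), arrows starting in $K_0$ end in $K_0$. On $K_0$ the relation $\to$ is irreflexive, it is transitive by Step 2, and every element has an outgoing arrow. Since $K_0$ is finite, it is empty.

Given $\alpha,\gamma\in K$, we may thus choose $\beta\leftrightarrow\alpha$ and $\gamma'\leftrightarrow\gamma$. By (i), one of $\gamma,\gamma'$ has an arrow to $\alpha$. By (ii) and Step 3, that element is a twin of $\alpha$ or of $\beta$. So $\alpha$ and $\gamma$ are twins.

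It follows that the matrices $(h_{\alpha\beta}^Th_{\alpha\gamma})_{\beta,\gamma\in\mathcal I}$, $\alpha\in K$, span a space of dimension at most one for $A\in\mathcal G$. By continuity this holds on $\mathcal A$, which proves (b). $\square$

**Theorem 3.2.** *Suppose that no two elements conflict. There is an integer $N$, depending only on $n$ and the number of elements, such that $x_N=0$ for every linear problem, every $x_0$, and every $e_0$ with $\|e_0\|\le\delta$, where $\delta$ is admissible.*

*Proof.* We use induction on the number of elements. With no elements, $N=1$. Let $N'$ be a bound for all structures in $\mathbb R^n$ with fewer elements and no conflicts.

Suppose that, for some nonempty $T\subset\mathcal I$,
$$r_k^\alpha=0\qquad\text{for }\alpha\in T,\quad k_0\le k<k_0+N'.\tag{3.2}$$
Freeze $E^\alpha$ at $E_*^\alpha$ for $\alpha\in T$, and absorb these terms into $M$. The resulting structure has no conflicts. Its matrices $A+\sum_{\alpha\notin T}v_\alpha(e_k^\alpha)^TU_\alpha$ are nonsingular by admissibility, and by (3.2) they agree with $B_k$ on $s_k$. Thus the smaller method generates the same points $x_{k_0},\dots,x_{k_0+N'}$, and $x_{k_0+N'}=0$.

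It remains to establish (3.2) with a bounded $k_0$. By (2.1), $x_k,s_k\in Z$ for $k\ge1$.

In case (a) of Lemma 3.1, the first $k\ge1$ with $U_\alpha s_k\ne0$ makes $e_{k+1}^\alpha$ orthogonal to $U_\alpha Z$, and it remains so. Hence $r_k^\alpha\ne0$ for at most one $k\ge1$. So (3.2) holds with $T=\{\alpha\}$ and with $k_0=1$ or $k_0=N'+1$.

In case (b), let $Z'=\operatorname{span}\{z_\beta:\beta\notin K\}$. The invertible map
$$A^{-1}B_k=I+\sum_\alpha z_\alpha(e_k^\alpha)^TU_\alpha$$
leaves $Z$ and $Z'$ invariant. So it induces an invertible map $C_k$ on $Z/Z'$. Denoting classes by bars, we have $C_k\bar s_k=-\bar x_k$ for $k\ge1$. The common quadratic form in (b) induces a symmetric bilinear form $g$ on $Z/Z'$.

If $g(\bar s_k,\bar s_k)=0$, then $r_k^\alpha=0$ for all $\alpha\in K$, so $\bar x_{k+1}=0$. Otherwise (2.2) gives
$$C_{k+1}\bar w=C_k\bar w+(\bar s_k-C_k\bar s_k)\frac{g(\bar s_k,\bar w)}{g(\bar s_k,\bar s_k)}.$$
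By Gay's theorem, applied to the identity map of $Z/Z'$, we have $\bar x_k=0$ for some $k\le2n+1$. From then on $\bar x_k=\bar s_k=0$. Hence (3.2) holds with $T=K$ and $k_0=2n+1$. $\square$

## 4. SLOW CONVERGENCE IN THE PRESENCE OF A CONFLICT

Suppose that two elements, labeled $1$ and $2$, conflict at $A$. We consider the linear problem and start with $e_0^\gamma=0$ for all other elements. These errors remain zero, and the iteration can be confined to the plane $W=\operatorname{span}\{z_1,z_2\}$. (Mannel [15] used exact initial rows to reduce the dimension of Broyden's method in a similar way.)

Put $\xi(t)=z_1+tz_2$ and, for $i=1,2$,
$$g_i(t)=|U_i\xi(t)|^2>0,\qquad m_i=\frac{g_i'}{2g_i},\qquad\omega_i=\frac{\det G_i}{g_i^2}.$$
Expanding the quadratic forms, we find
$$(U_i\xi(t))^TU_i\xi(\theta)=g_i(t)\,[1+m_i(t)(\theta-t)],\tag{4.1}$$
$$g_i(t-a)=g_i(t)\,[(1-m_i(t)a)^2+\omega_i(t)a^2].\tag{4.2}$$
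The rate of convergence will be governed by the two functions
$$\kappa(t)=t\,(m_1(t)-m_2(t)),\qquad\chi(t)=\omega_1(t)-\omega_2(t).$$

We say that a pair $(x,e)$, with $e^\gamma=0$ for $\gamma\ne1,2$, is *in the state* $(t,\mu,a,b)$ if its step $s$ is a nonzero multiple of $\xi(t)$ and, with $u=t+b$,
$$(e^1)^TU_1\xi(\theta)=\mu(\theta-t+a),\qquad(e^2)^TU_2\xi(\theta)=\mu u(\theta-t+a)\tag{4.3}$$
for all real $\theta$. We only use states with $t$ in a fixed bounded interval and $\mu,a,b$ small. Since $U_1$ and $U_2$ are injective on $W$, every such state is realized with $\|e\|\le C|\mu|$: choose $e$ satisfying (4.3), and put $x=-A^{-1}\varphi(E_*+e)\xi(t)$.

**Lemma 4.1.** *If $\mu a\ne0$, one iteration takes the state $(t,\mu,a,b)$ to the state*
$$t^+=t+a^+,\quad\mu^+=\mu(1-m_1a),\quad a^+=\frac b{1+\mu\psi a},\quad b^+=\psi a\left(\frac1{1-m_1a}+\mu a^+\right),\tag{4.4}$$
*where $m_i=m_i(t)$ and $\psi=(t+b)(m_1-m_2)$. Moreover,*
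$$u^+=u\,\frac{1-m_2a}{1-m_1a},\qquad\frac{|x^+|}{|x|}\asymp|\mu a|.\tag{4.5}$$

*Proof.* Let $s=\lambda\xi(t)$. By (2.1) and (4.3), $x^+=-\lambda\mu a\,\xi(u)$. As $x=x^+-s$ and $\mu a$ is small, the second relation in (4.5) follows.

By (2.2) and (4.1), the update of element $i$ replaces the factor $\theta-t+a$ in (4.3) by
$$\theta-t+a-a[1+m_i(\theta-t)]=(1-m_ia)(\theta-t).$$
This gives $\mu^+$ and $u^+$, and shows that
$$A^{-1}B^+\xi(t+a^+)=\xi(t+a^+)+\mu^+a^+\xi(u^+).$$
The next step has direction $\xi(t+a^+)$ if this vector is a multiple of $\xi(u)$, that is, if
$$a^+\,[1+\mu^+(u^+-u)]=b.$$
Since $u^+-u=\psi a/(1-m_1a)$, this is the formula for $a^+$. Finally, $b^+=u^+-t^+=(u^+-u)+(b-a^+)$, and $b-a^+=\mu\psi aa^+$. $\square$

To first order, (4.4) maps $(a,b)$ to $(b,\kappa(t)a)$. The slowest runs arise where this map is a quarter turn. We analyze it there by averaging over four steps, as is usual at a resonant fixed point.

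Suppose that $\kappa(t_*)=-1$, so that $t_*\ne0$. Put $\kappa_1=t_*\kappa'(t_*)$ and $\chi_*=\chi(t_*)$, and define
$$\tau=\log\frac u{t_*}+\frac12\log\frac{g_2(t-a)\,g_1(t_*)}{g_1(t-a)\,g_2(t_*)},\qquad\Lambda=\mu\sqrt{g_1(t-a)},\qquad R=a^2+b^2.$$
At $(t,a,b)=(t_*,0,0)$ we have $\tau=0$ and $\partial\tau/\partial t=(1-\kappa(t_*))/t_*=2/t_*$. So $(\tau,a,b)$ are smooth coordinates near this point.

**Lemma 4.2.** *Let a tilde denote values after four applications of (4.4). For small $(\tau,a,b)$ with $\mu ab\ne0$, uniformly in $|\mu|\le1$,*
$$\log\frac{\tilde a}a=-\kappa_1\tau+O(\tau^2+R),\qquad\log\frac{\tilde b}b=-\kappa_1\tau+O(\tau^2+R),\tag{4.6}$$
$$\tilde\tau=\tau+\chi_*R+O\big(R(|\tau|+\sqrt R)\big),\qquad0\le\log\frac\Lambda{\tilde\Lambda}=O(R).\tag{4.7}$$
*If $\chi_*=0$, then*
$$\tilde\tau=\tau+O\big(R(|\tau|+R)\big).\tag{4.8}$$

*Proof.* Put
$$D_i=\frac12\log\left(1+\frac{\omega_i(t)a^2}{(1-m_i(t)a)^2}\right).$$
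Since $t^+-a^+=t$, formulas (4.2), (4.4), and (4.5) give the exact identities
$$\log(\Lambda/\Lambda^+)=D_1,\qquad\tau^+-\tau=D_1-D_2.$$
The assertion about $\Lambda$ follows. We may now write
$$a^+=b\exp P,\qquad b^+=-a\exp Q,\qquad\tau^+=\tau+a^2H,$$
where $P,Q,H$ are smooth functions of $(\tau,\mu,a,b)$. When $a=b=0$ we have $P=0$, $Q=\log(-\kappa(t))$, $H=\chi(t)/2$, and $t=t_*+t_*\tau/2+O(\tau^2)$. Consequently,
$$\begin{aligned}P&=\ell_1(a,b)+O(\tau^2+R),\\ Q&=-\tfrac12\kappa_1\tau+\ell_2(a,b)+O(\tau^2+R),\\ H&=\tfrac12\chi_*+\ell_3(a,b)+O(|\tau|+R),\end{aligned}$$
where the $\ell_i$ are linear forms whose coefficients are smooth in $\mu$.

Index the four steps by $j=0,1,2,3$. Then $\tau_j=\tau+O(R)$, $\mu_j=\mu+O(\sqrt R)$, and
$$(a_{j+2},b_{j+2})=-(a_j,b_j)+O(|\tau|\sqrt R+R),\qquad j=0,1.\tag{4.9}$$
We have
$$\log(\tilde a/a)=Q_0+P_1+Q_2+P_3,\qquad\log(\tilde b/b)=P_0+Q_1+P_2+Q_3.$$
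By (4.9), the linear forms at steps $j$ and $j+2$ cancel up to $O(\tau^2+R)$. This proves (4.6).

Next, $\tilde\tau-\tau=\sum_ja_j^2H_j$ and $\sum_ja_j^2=2R\,(1+O(|\tau|+\sqrt R))$, which proves (4.7). By (4.9), the terms $a_j^2\ell_3(a_j,b_j)$ cancel in pairs up to $O(R(|\tau|\sqrt R+R))$. This proves (4.8). $\square$

Every conflict produces the required points $t_*$, for a suitable matrix of the same structure.

**Lemma 4.3.** *If the elements $1,2$ conflict, each of the following holds for some $A\in\mathcal A$ at which they conflict and some $t_*$:*

(i) $\kappa(t_*)=-1$ *and* $\kappa_1\chi_*<0$;

(ii) $\kappa(t_*)=-1$ *and* $\chi_*=0$.

*The matrices for which* (i) *holds form an open subset of $\mathcal A$.*

*Proof.* Let the pair conflict at $A_0$, with plane $W$. Consider $A=A_0+v_1c_1^TU_1+v_2c_2^TU_2$. For $w\in W$ we have $Aw=f_1(w)v_1+f_2(w)v_2$. Because $U_1$ and $U_2$ are injective on $W$, the linear functionals $f_1,f_2$ can be prescribed arbitrarily. If they are independent, then $A$ is nonsingular, since $Ax=0$ forces $x\in W$. The new vectors $z_1,z_2$ form the basis of $W$ dual to $f_1,f_2$. The forms $|U_iw|^2$ on $W$ have not changed, so the pair conflicts at $A$.

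The range of the quotient $\varrho(w)=|U_1w|^2/|U_2w|^2$ on $W\setminus\{0\}$ is an interval $[\lambda_1,\lambda_2]$ with $0<\lambda_1<\lambda_2$. The endpoints are its only critical values, and $\det G_1/\det G_2=\lambda_1\lambda_2$ in every basis. Choose $w_0$ with $\lambda_1<\varrho(w_0)<\lambda_2$, complete it to a basis $w_0,w_1$, and put
$$D(\theta)=\frac12\frac d{d\theta}\log\varrho(w_0+\theta w_1).$$
Then $D(0)\ne0$.

Prescribe $f_i(w_0+\theta w_1)=1+\beta_i\theta$, where $\beta_2-\beta_1=-D(0)$. The vector $w_0+\theta w_1$ is a multiple of $\xi(t)$ for $t=(1+\beta_2\theta)/(1+\beta_1\theta)$. By the chain rule,
$$\kappa(t)=-\frac{D(\theta)}{D(0)}(1+\beta_1\theta)(1+\beta_2\theta).$$
Thus $\kappa(1)=-1$, and $\kappa'(1)$ can be given any value by the choice of $\beta_1+\beta_2$. On the other hand, $\chi(1)$ has the sign of $\sqrt{\lambda_1\lambda_2}-\varrho(w_0)$, which we can make zero or nonzero by the choice of $w_0$. This gives (i) and (ii).

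In case (i), $\kappa'(t_*)\ne0$, so openness follows from the implicit function theorem. $\square$

**Theorem 4.4.** *Suppose that two elements conflict.*

(a) *Let $A$ be any matrix at which they conflict; in particular, $A$ may be generic. For every $\delta>0$, the linear problem has a run with $\|e_0\|\le\delta$ such that, for some $c_1,c_2>0$ and all large $k$,*
$$\exp(-c_1k^2)\le|x_k|\le\exp(-c_2k^2).$$
*This run has R-order one.*

(b) *For every $A$ in a nonempty open subset of $\mathcal A$ and every $\delta>0$, the linear problem has a run with $\|e_0\|\le\delta$ and $q_k\asymp1/k$ for $k\ge1$.*

(c) *There is a matrix $A\in\mathcal A$ with the following property. For every problem, linear or not, with $J(0)=A$, there are $c,C,\delta_0>0$ such that*
$$\left(\frac{c\,\delta}{\sqrt k}\right)^k\le\Phi_k(\delta)\le\left(\frac{C\delta}{\sqrt k}\right)^k\qquad\text{for all }k\ge1,\ 0<\delta\le\delta_0.$$

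*Proof.* We may suppose that $\delta$ is small. In each part we take $\mu_0$ to be a small fixed positive multiple of $\delta$, so that the initial state is realized with $\|e_0\|\le\delta$.

(a) The rational function $\kappa$ is continuous on $\mathbb R$ and vanishes at $0$. It is not identically zero, because $g_1/g_2$ is not constant. Choose $t_*$ with $0<|\kappa(t_*)|<1$.

Two applications of (4.4) multiply $a$ and $b$ by factors that tend to $\kappa(t_*)$ as $(t,a,b)\to(t_*,0,0)$, uniformly in $|\mu|\le1$. In a neighborhood of this point, their moduli therefore lie in a compact subinterval of $(0,1)$.

Start sufficiently close to the point, with $a_0b_0\ne0$. While the state remains in the neighborhood, $\sum|a_k|=O(|a_0|+|b_0|)$. By (4.4), this bounds the total change of $t$ and of $\log\mu$, so the state never leaves. By (4.5), $q_k$ lies between two positive geometric sequences with ratios less than one. Multiplying these bounds proves (a).

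(b) Take $A$ as in Lemma 4.3(i), and put
$$y=2\kappa_1\tau,\qquad\zeta=2|\kappa_1\chi_*|R/y^2.$$
In the region $0<y\le y_0$, $1/4\le\zeta\le1$, Lemma 4.2 gives
$$\tilde y=y-\zeta y^2+O(y^3),\qquad\log(\tilde\zeta/\zeta)=(2\zeta-1)y+O(y^2).\tag{4.10}$$
Fix $y_0$ small. In this region $0<\tilde y<y$, and $\mu$ remains small because $\Lambda$ is nonincreasing. Also, $\tilde\zeta<\zeta$ if $\zeta=1/4$, and $\tilde\zeta>\zeta$ if $\zeta=1$.

Start with $y=y_0$, $a=b>0$, and $\zeta=\zeta_0\in[1/4,1]$, and observe every fourth iterate. Let $S_-$ and $S_+$ be the sets of those $\zeta_0$ for which $\zeta$ first leaves $[1/4,1]$ downwards and upwards, respectively. They are disjoint, $1/4\in S_-$, and $1\in S_+$.

An orbit that leaves downwards cannot have had $\zeta=1$ earlier, so by continuity all nearby orbits also leave downwards. Thus $S_-$ is relatively open, and similarly so is $S_+$. Since $[1/4,1]$ is connected, some orbit stays in the region forever.

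Along this orbit, (4.10) shows that $1/y$ increases by an amount in $[1/8,2]$ every four steps. After $4j$ steps, $j\ge1$, we therefore have $|\tau|\asymp1/j$ and $R\asymp1/j^2$. Hence $\tau^2+R$ is summable. By (4.6) and (4.7), $a/b$ and $\Lambda$ stay between positive constants at these iterates. With (4.4), it follows that $|a_k|\asymp1/k$ and $\mu_k\asymp\mu_0$ for all $k\ge1$. Now (4.5) proves (b).

(c) The upper bound is Theorem 2.1. For the lower bound take $A$ as in Lemma 4.3(ii), and consider first the linear problem. Given $k$, start with $\tau=0$ and $a_0=b_0=\eta/\sqrt k$, so that $R_0=2\eta^2/k$.

We claim that, for a small $\eta>0$ independent of $k$ and $\delta$,
$$|\tau|\le R_0,\qquad a/a_0,\ b/b_0,\ \Lambda/\Lambda_0\in[1/2,2]\tag{4.11}$$
after each of the first $k$ blocks of four steps. While (4.11) holds, one block changes $\tau$ by $O(R_0^2)$, by (4.8). It changes the logarithms of the three ratios by $O(R_0)$, by (4.6) and (4.7). The total changes in at most $k$ blocks are thus $O(\eta^2R_0)$ and $O(\eta^2)$, respectively. The claim follows by induction. By (4.4) and (4.5), $q_j\ge c\delta/\sqrt k$ for $0\le j<k$, which is the required bound.

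For a nonlinear problem, start from $(\varepsilon x_0,e_0)$ and let $\varepsilon\to0$. By induction on $j\le k$, the pairs $(x_j/\varepsilon,e_j)$ converge to those of the linear run. Indeed, $F(\varepsilon x)/\varepsilon\to Ax$ locally uniformly. The updates of elements $1,2$ pass to the limit because $U_1s_j$ and $U_2s_j$ are nonzero in the linear run. The errors of all other elements are $O(\varepsilon^p)$ by (2.2). So the same lower bound holds for $\Phi_k(\delta)$. $\square$

Theorems 3.2 and 4.4 together form the dichotomy.

*Remark 4.5.* If every other element has $d_\gamma=1$ and $U_\gamma\ne0$, the behavior in (a) occurs on a nonempty open set of starting data $(x_0,e_0)$. To see this, perturb the starting data slightly so that $U_\gamma s_0\neq0$ for all these $\gamma$. This is an open dense condition. Then $e_1^\gamma=0$, so $x_k\in W$ for $k\ge2$. Hence $(x_3,e_3)$ is in a state close to that of the unperturbed run, and the proof of (a) applies from there.

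## 5. THE SCHUBERT AND SECANT-FINITE DIFFERENCE METHODS

Suppose that $J(x)$ vanishes outside a pattern $\mathcal P\subset\{1,\dots,n\}^2$ for all $x$. Call a square pattern *regular* if it supports a nonsingular matrix; the pattern of order zero is regular. We assume that $\mathcal P$ is regular.

Partition the columns into groups $\pi_1,\dots,\pi_l$. The GSFD method [17, Algorithm 5.1] for this pattern is elementwise, with $M=0$. Its elements are the pairs $\alpha=(i,S)$, where $S=\{c\in\pi_j:(i,c)\in\mathcal P\}$ is nonempty, and
$$v_\alpha=\mathbf 1_i,\qquad U_\alpha s=(s_c)_{c\in S},\qquad y_\alpha(x,z)=F_i(\xi_j)-F_i(\xi_{j-1}).$$
Here $\xi_j$ agrees with $z$ on $\pi_1\cup\dots\cup\pi_j$ and with $x$ elsewhere. Near the solution, Assumption 2 follows from Assumption 1 by the mean value theorem. Schubert's method is the case $l=1$.

Conflicts can be detected by bipartite matching.

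**Theorem 5.1.** *The elements $(i,S)$ and $(i',S')$ conflict if and only if $i\ne i'$ and the following conditions hold.*

(1) *Each of $S,S'$ contains two columns whose deletion, together with rows $i,i'$, leaves a regular pattern.*

(2) *Some column $c$ belongs to exactly one of $S,S'$, and its deletion, together with one of the rows $i,i'$, leaves a regular pattern.*

*Proof.* If $i=i'$, the two vectors $z$ coincide and there is no conflict. Otherwise let $\ell_c=((A^{-1})_{ci},(A^{-1})_{ci'})^T$. The matrices of Definition 2.2 are
$$G=\sum_{c\in S}\ell_c\ell_c^T,\qquad G'=\sum_{c\in S'}\ell_c\ell_c^T.$$
By Jacobi's formula for the minors of an inverse, (1) says that $G$ and $G'$ are generically positive definite. By Cramer's rule, (2) says that $\ell_c\not\equiv0$ for some $c$ in exactly one of $S,S'$. If (2) fails, then $G\equiv G'$. So both conditions are necessary.

Conversely, take a generic $A$ and such a column, say $c\in S\setminus S'$. Dividing column $c$ of $A$ by $2$ adds $3\ell_c\ell_c^T$ to $G$ and leaves $G'$ unchanged. As $G'$ has rank two, $G$ cannot be a multiple of $G'$ both before and after this change. $\square$

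To pass from termination to nonlinear problems, we must allow for the discontinuity of the update at $U_\alpha s=0$. Fix $A$ and an admissible $\delta$. A *relaxed run* is a run of the linear problem, with $\|e_0\|\le\delta$, in which $\hat s_k^\alpha$ in (2.2) may be zero or any unit vector whenever $U_\alpha s_k=0$.

**Lemma 5.2.** *Suppose that every relaxed run has $x_N=0$. For every problem with $J(0)=A$ there are $C,\theta>0$ such that, if $|x_0|$ and $\|e_0\|$ are small enough,*
$$|x_{k+N}|\le C|x_k|^{1+\theta}\qquad\text{for all }k.\tag{5.1}$$
*In particular, the R-order is at least $(1+\theta)^{1/N}>1$.*

*Proof.* We use the Łojasiewicz inequality [1, Corollary 2.6.7]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^m\le C|f|$ for some $C$ and some integer $m\ge1$.

Consider the tuples $(x_j,e_j)_{0\le j\le N}$, $(\hat s_j^\alpha)_{0\le j<N}$ such that, with $s_j=x_{j+1}-x_j$,
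$$|x_j|\le1,\qquad\|e_j\|\le\delta,\qquad|\hat s_j^\alpha|\in\{0,1\},\qquad U_\alpha s_j=|U_\alpha s_j|\,\hat s_j^\alpha.$$
They form a compact semialgebraic set. On it put $g=|x_N|$ and
$$f=\sum_{j<N}\Big(|\varphi(E_*+e_j)s_j+Ax_j|+\sum_\alpha\big|e_{j+1}^\alpha-e_j^\alpha+((e_j^\alpha)^T\hat s_j^\alpha)\hat s_j^\alpha\big|\Big).$$
The zeros of $f$ are relaxed runs, so $g^m\le Cf$.

Now take $N$ steps of the nonlinear iteration from $x_k\ne0$, and divide the points by $|x_k|$. By Theorem 2.1 we obtain a tuple in our set. By Assumption 1 and (2.2), it has $f=O(|x_k|^p)$. This gives (5.1) with $\theta=p/m$. $\square$

After permutations of rows and columns, a regular pattern contains the diagonal and is block lower triangular with irreducible diagonal blocks. These blocks are unique up to permutations [5, §4.2]. Permutations do not affect Schubert's method.

**Theorem 5.3.** *Consider Schubert's method for a regular pattern.*

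(a) *If all the irreducible diagonal blocks are full, then $x_{2n}=0$ for every linear problem with $\|e_0\|\le\delta$, $\delta$ admissible. For every problem, (5.1) holds locally with $N=2n$.*

(b) *Otherwise two rows conflict, and all the conclusions of Theorem 4.4 hold.*

*Proof.* (a) Consider a relaxed run. The matrices $B_k$ are block lower triangular and nonsingular. Suppose that the first $j-1$ blocks of $x_k$ vanish for all $k\ge k_0$. For these $k$, the $j$th block, of size $n_j$, satisfies $B_k^{jj}s_k^j=-A^{jj}x_k^j$.

If $x_k^j=0$, it remains zero. Otherwise $s_k^j\neq0$, and for every row $i$ of the block, $U_is_k$ consists of $s_k^j$ and zeros. So $B_k^{jj}$ undergoes Broyden's update. By Gay's theorem, $x_k^j=0$ for $k\ge k_0+2n_j$. Induction on $j$ gives $x_{2n}=0$, and Lemma 5.2 applies.

(b) A diagonal block that is not full has two rows $i,i'$ whose patterns differ within the block. Let $A=I-\varepsilon T$, where $T$ has ones at the off-diagonal pattern positions of this block and zeros elsewhere. For small $\varepsilon>0$, irreducibility makes the corresponding block of $A^{-1}$ entrywise positive. This gives condition (2) of Theorem 5.1.

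Suppose that $w=\lambda z_i+\lambda'z_{i'}$ and $U_iw=0$. Then $\lambda=(Aw)_i=0$, and $0=w_i=\lambda'(A^{-1})_{ii'}$, so $\lambda'=0$. Thus $G_i$ is positive definite, and by symmetry so is $G_{i'}$. This gives condition (1). $\square$

For example, $A=\operatorname{tridiag}(-1,2,-1)$ has a positive inverse. For the tridiagonal pattern with $n\ge3$, the last argument shows that the matrices $G_1,G_2$ of the first two rows are positive definite. Their difference is $\ell_3\ell_3^T$, which has rank one. So these rows conflict at $A$, and Theorem 4.4(a) applies to this particular matrix.

We turn to general partitions. Call a row *undetermined* if it has two or more pattern entries in some group, and let $\nu$ be the number of undetermined rows. The case $\nu=0$ is the Curtis-Powell-Reid (CPR) property [6]. In the SFD method only $\pi_1$ can leave rows undetermined, and $\nu$ is the parameter of its CPR$(\nu)$-property in [17, §5].

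**Theorem 5.4.** *If $\nu\le1$, then GSFD satisfies (5.1) locally for every problem, with $N=3(|\mathcal P|+1)$. There is an SFD structure with $n=4$ and $\nu=2$ for which all the conclusions of Theorem 4.4 hold.*

*Proof.* Let $\nu\le1$, and let $i$ be the undetermined row, or any row if $\nu=0$. Consider a relaxed run. If $d_\alpha=1$ and $r_k^\alpha\ne0$, then $e_j^\alpha=0$ for all $j>k$. So at most $|\mathcal P|$ indices $k$ have $r_k^\alpha\ne0$ for an element outside row $i$. Among $0,\dots,N-1$ there are three consecutive indices $k-1,k,k+1$ that are not of this kind.

By (2.1), $x_k,x_{k+1},x_{k+2}$ are multiples of $z=A^{-1}\mathbf 1_i$, and hence so are $s_k$ and $s_{k+1}$. If $s_k=0$, then $x_k=0$. Otherwise the update at step $k$ gives $(e_{k+1}^\alpha)^TU_\alpha z=0$ for all $\alpha$, and $x_{k+2}=0$. Thus $x_N=0$, and Lemma 5.2 applies.

For the second assertion, let the four rows have entries in the columns $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{4,1\}$, and take $\pi_1=\{1,2,3\}$, $\pi_2=\{4\}$. The undetermined rows are $1$ and $2$. After deleting them and the columns $\{1,2\}$, the entries $(3,3),(4,4)$ remain. After deleting them and the columns $\{2,3\}$, the entries $(3,4),(4,1)$ remain. Deleting row $1$ and column $1$ leaves a pattern that contains its diagonal. By Theorem 5.1, the elements $(1,\{1,2\})$ and $(2,\{2,3\})$ conflict. $\square$

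*Remarks.* In the last example Remark 4.5 applies, so for a generic matrix R-order one occurs on an open set of starting data. The partition $\{1,3\},\{2,4\}$ of the same pattern has $\nu=0$, at the same cost of two evaluations per iteration.

The slow linear runs of Schubert's method are also runs of the sparse symmetric update [23]. Apply that update to $\left(\begin{smallmatrix}0&A^T\\A&0\end{smallmatrix}\right)$, with the corresponding symmetric pattern, starting from $(x_0,0)$ and $\left(\begin{smallmatrix}0&B_0^T\\B_0&0\end{smallmatrix}\right)$. The steps have the form $(s_k,0)$, and the least-change problem reduces to Schubert's problem for $B_k$.

## 6. THE HART-SOUL METHOD

The Generalized Hart-Soul method [17, §6] applies when
$$J(x)=M_m+\sum_{j=1}^{m-1}D_j(x)M_j+D_0(x),$$
where the $M_j$ are fixed and the $D_j(x)$ are diagonal and Hölder continuous. Its least-change problem separates by rows. So it is the elementwise method with $M=M_m$ and, for $i=1,\dots,n$,
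$$v_i=\mathbf 1_i,\qquad U_is=(s_i,(M_1s)_i,\dots,(M_{m-1}s)_i)^T,$$
$$y_i(x,z)=\big(F(z)-F(x)-M_m(z-x)\big)_i.$$

**Theorem 6.1.** *Suppose that, for some $i\ne j$, the forms $|U_is|^2$ and $|U_js|^2$ are positive definite and not proportional on $\operatorname{span}\{\mathbf 1_i,\mathbf 1_j\}$. Then all the conclusions of Theorem 4.4 hold for the Generalized Hart-Soul method. In particular, they hold for every $n\ge2$ when $m=2$ and*
$$(M_1s)_i=\frac{s_{i+1}-s_{i-1}}{2h},\qquad s_0=s_{n+1}=0,\qquad h=\frac1{n+1}.$$

*Proof.* For large $\lambda$, the matrix $A=M_m+\lambda I$ belongs to $\mathcal A$. As $\lambda\to\infty$ we have $\lambda z_i\to\mathbf 1_i$ and $\lambda z_j\to\mathbf 1_j$. Hence $\lambda^2G_i$ and $\lambda^2G_j$ tend to the matrices of the two given forms, and $i,j$ conflict for large $\lambda$.

For central differences take $i=1$, $j=2$. The forms are $s_1^2+s_2^2/(4h^2)$ and $s_2^2+s_1^2/(4h^2)$. They are not proportional, since $h\le1/3$. $\square$

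*Remarks.* Three questions are not settled here. First, the starting data in Theorem 4.4(c) depend on $k$, and we do not know whether a single run can have quotients of order close to $k^{-1/2}$. Second, Theorem 3.2 concerns linear problems. We have deduced an R-order greater than one on nonlinear problems only for the structures in Theorems 5.3(a) and 5.4 with $\nu\le1$, and not for every structure without conflicts. Third, apart from Remark 4.5, our lower bounds do not describe the behavior from typical starting data.
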